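\documentclass[a4paper,10pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\noindent\textsf{\LARGE A direct proof of the theorem of the alternative for infsup-convex families}

\vspace{0.5cm}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\small\textbf{Abstract.} We give a short proof of Ruiz Gal\'an's Gordan-type theorem for an arbitrary family of inequalities. The only result quoted in the proof is Zorn's lemma. No Mazur--Orlicz, Hahn--Banach, separation or minimax theorem is used, and no topology. The multiplier is defined by a single formula from a maximal cone, and all of its properties are read off from that formula.}

\vspace{0.3cm}

{\small\ttfamily
\begin{enumerate}
\item Introduction
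\item Gordan's theorem from a maximal cone
\item The role of Zorn's lemma
\end{enumerate}}

\noindent{\small\textbf{2020 Mathematics Subject Classification:} 90C46, 46A22, 26B25.}

\noindent{\small\textbf{Key words:} Gordan's theorem, infsup-convexity, maximal cones, positive functionals.}

\section{Introduction}\label{sect1}

\textsl{Gordan's theorem} \cite{gor} says that a finite system of strict homogeneous linear inequalities is inconsistent precisely when some convex combination of its left-hand sides vanishes. K.~Fan, I.~Glicksberg and A.J.~Hoffman \cite{fgh} found the corresponding alternative for finitely many convex functions. M.~Ruiz Gal\'an \cite[Theorem 2.3]{rui} extended it to any number of functions on any set, under the weak hypothesis of \textsl{infsup-convexity}. In his theorem a normalized positive functional takes the place of the convex combination.

The proof in \cite{rui}, like that of the companion result \cite[Theorem 3.1]{mon-rui}, obtains this functional from the \textsl{Mazur--Orlicz theorem} \cite{maz-orl}. Closely related alternatives were derived from the separation theorem by D.~Heath and W.~Sudderth \cite{hea-sud} and, more recently, by M.~Bachir \cite[Theorem 1]{bac}. These deductions are brief because the quoted theorem does the essential work. Indeed, the alternative implies the Hahn--Banach theorem in its turn (see \cite[Proposition 2.3 and Section 3]{mon-rui}). Our purpose is to construct the functional directly, by an argument about as long as those deductions alone.

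The two ingredients are classical. One is the infimum of a sublinear functional along a cone, which V.~Pt\'ak \cite{pta} used to reduce the Mazur--Orlicz theorem to the Hahn--Banach theorem. The other is the passage to a maximal cone. It is familiar from the approach to the Hahn--Banach theorem in Kelley and Namioka \cite[Section 3]{kel-nam}, and from the theory of desirable gambles, where maximal cones are known to induce linear functionals (see \cite{coo-qua,mir-zaf}). The simplification lies in how the two are combined: if the cone is made maximal \emph{first}, then Pt\'ak's auxiliary functional is itself the multiplier. This step is a counterpart, for cones, of the linearity of minimal sublinear functionals in the work of H.~K\"onig \cite{kon} and S.~Simons \cite{sim}.

Section \ref{sect2} contains the proof, a comparison with the earlier arguments, and the sharp form of the theorem. In Section \ref{sect3} we explain why some choice principle has to remain.

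\section{Gordan's theorem from a maximal cone}\label{sect2}

We first fix the notation. For a nonempty set $\Lambda$, let $\ell^\infty(\Lambda)$ be the vector space of bounded functions $\Phi:\Lambda\longrightarrow\mathbb{R}$. We write $\sup\Phi$ and $\inf\Phi$ for the supremum and infimum over $\Lambda$, and $\mathbf{1}$ for the constant function $1$. A functional $L$ on this space is \textsl{positive} if $L(\Phi)\ge0$ whenever $\Phi\ge0$. Let $\Delta_\Lambda$ be the set of positive linear functionals with $L(\mathbf{1})=1$, and let $\Delta_m$ be the set of vectors $\mathbf{t}\in\mathbb{R}^m$ whose coordinates are nonnegative and add up to $1$.

The convexity hypothesis is the following one (\cite[Definition 2.2]{rui}).

\begin{definition}
A family $\{f_\lambda\}_{\lambda\in\Lambda}$ of real functions on a nonempty set $X$ is \textsl{infsup-convex on} $X$ if
\[
\inf_{x\in X}\sup_{\lambda\in\Lambda}f_\lambda(x)\le\sup_{\lambda\in\Lambda}\sum_{j=1}^m t_jf_\lambda(x_j)
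\]
for all $m\ge1$, $\mathbf{t}\in\Delta_m$ and $x_1,\dots,x_m\in X$.
\end{definition}

By a \textsl{cone} we mean a nonempty subset of $\ell^\infty(\Lambda)$ closed under addition and under multiplication by nonnegative scalars. We call a cone \textsl{admissible} if $\sup\Psi\ge0$ for each of its elements $\Psi$. With this we can prove the main theorem of \cite{rui}.

\begin{theorem}[{\cite[Theorem 2.3]{rui}}]\label{th:gordan}
Let $X$ and $\Lambda$ be nonempty sets, let $\{f_\lambda\}_{\lambda\in\Lambda}$ be infsup-convex on $X$, and assume that
\[
F(x):=\{f_\lambda(x)\}_{\lambda\in\Lambda}\in\ell^\infty(\Lambda),\qquad(x\in X).
\]
Then exactly one of these assertions is true:
\begin{enumerate}
\item[{\rm (a1)}] $\sup F(x)<0$ for some $x\in X$.
\item[{\rm (a2)}] $\displaystyle\inf_{x\in X}L(F(x))\ge0$ for some $L\in\Delta_\Lambda$.
\end{enumerate}
\end{theorem}

\noindent\textsc{Proof.} Applying any $L\in\Delta_\Lambda$ to the nonnegative function $(\sup\Phi)\mathbf{1}-\Phi$ gives $L(\Phi)\le\sup\Phi$. Hence (a1) and (a2) cannot both hold.

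Suppose that (a1) fails. By infsup-convexity, every convex combination of the $F(x)$ has nonnegative supremum, so the cone generated by the $F(x)$ is admissible. The union of a nonempty chain of admissible cones is an admissible cone. Zorn's lemma therefore gives a maximal admissible cone $K$ containing every $F(x)$. Define
\begin{equation}\label{eq:L}
L(\Phi):=\inf_{\Psi\in K}\sup(\Phi+\Psi),\qquad(\Phi\in\ell^\infty(\Lambda)).
\end{equation}
Since $\sup(\Phi+\Psi)\ge\inf\Phi+\sup\Psi\ge\inf\Phi$ for $\Psi\in K$, and since $0\in K$, we have
\[
\inf\Phi\le L(\Phi)\le\sup\Phi.
\]
Thus $L$ is real-valued and positive, with $L(0)=0$ and $L(\mathbf{1})=1$. Also $L(F(x))\ge0$ for every $x\in X$, because $F(x)+K\subset K$. It remains to show that $L$ is linear.

As $sK=K$ for $s>0$, we have $L(s\Phi)=sL(\Phi)$ for all $s\ge0$. Fix $\Phi,\Phi'\in\ell^\infty(\Lambda)$. For $\Psi,\Psi'\in K$,
\[
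L(\Phi+\Phi')\le\sup(\Phi+\Phi'+\Psi+\Psi')\le\sup(\Phi+\Psi)+\sup(\Phi'+\Psi'),
\]
and so $L(\Phi+\Phi')\le L(\Phi)+L(\Phi')$.

For the reverse inequality, put $\Theta:=\Phi-L(\Phi)\mathbf{1}$. By \eqref{eq:L},
\[
\sup(s\Theta+\Psi)=\sup(s\Phi+\Psi)-L(s\Phi)\ge0,\qquad(s\ge0,\ \Psi\in K).
\]
This says that the cone $\mathbb{R}_+\Theta+K$ is admissible, so $\Theta\in K$ by maximality. Consequently, for every $\Psi\in K$,
\[
L(\Phi')\le\sup(\Phi'+\Theta+\Psi)=\sup(\Phi+\Phi'+\Psi)-L(\Phi),
\]
and so $L(\Phi)+L(\Phi')\le L(\Phi+\Phi')$. Being additive and positively homogeneous, $L$ is linear, and (a2) holds.
\hfill$\Box$

\bigskip

Let us compare this with the earlier arguments, when they too are written out from Zorn's lemma. The route through the Mazur--Orlicz theorem starts with the functional \eqref{eq:L} for the cone generated by the $F(x)$, and checks, as we did, that it is finite and sublinear. At that point it still needs a whole proof of the Hahn--Banach theorem. This means either extending linear functionals one dimension at a time, or showing that infima of chains of sublinear functionals are finite and sublinear and then using a further auxiliary functional to prove that a minimal one is linear. Finally, the resulting functional must be shown to be positive and normalized (\cite[Lemma 2.1]{rui}). In the proof above, Zorn's lemma involves only unions of sets, only one functional is constructed, and the last paragraph replaces the Hahn--Banach argument. Positivity and normalization come from the same estimate as finiteness.

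The route through separation likewise needs a proof of the separation theorem, followed by a check of the sign of the separating functional and its normalization. The usual arguments with maximal cones first prove that the cone is a half-space and then extract a functional from that half-space. Formula \eqref{eq:L} makes this intermediate step unnecessary.

For completeness we include the sharp form of the alternative. Its converse part is elementary, and we follow the argument of \cite{rui}.

\begin{theorem}[{\cite[Theorem 2.7]{rui}}]
Let $X$ and $\Lambda$ be nonempty sets, and let $F(x)=\{f_\lambda(x)\}_{\lambda\in\Lambda}\in\ell^\infty(\Lambda)$ for each $x\in X$. The family $\{f_\lambda\}_{\lambda\in\Lambda}$ is infsup-convex on $X$ if and only if, for every $\alpha\in\mathbb{R}$, exactly one of these assertions is true:
\begin{enumerate}
\item[{\rm (a1)}] $\sup F(x)<\alpha$ for some $x\in X$.
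\item[{\rm (a2)}] $\displaystyle\inf_{x\in X}L(F(x))\ge\alpha$ for some $L\in\Delta_\Lambda$.
\end{enumerate}
\end{theorem}

\noindent\textsc{Proof.} If the family is infsup-convex, then so is $\{f_\lambda-\alpha\}_{\lambda\in\Lambda}$. Theorem \ref{th:gordan} applied to it gives the alternative, because $L(\alpha\mathbf{1})=\alpha$ for $L\in\Delta_\Lambda$.

Conversely, let $\alpha:=\inf_{x\in X}\sup F(x)$. If $\alpha=-\infty$, there is nothing to prove. Otherwise $\alpha$ is real and (a1) fails, so some $L$ satisfies (a2). For $\mathbf{t}\in\Delta_m$ and $x_1,\dots,x_m\in X$ we then get
\[
\alpha\le\sum_{j=1}^m t_jL(F(x_j))=L\Big(\sum_{j=1}^m t_jF(x_j)\Big)\le\sup\sum_{j=1}^m t_jF(x_j),
\]
which is infsup-convexity.
\hfill$\Box$

\section{The role of Zorn's lemma}\label{sect3}

We close by observing that the one nonconstructive step cannot simply be removed. Take $X=\Lambda=\mathbb{N}$, and let $f_\lambda(x)$ be $-1$ if $\lambda=x$ and $0$ otherwise. Every convex combination of the $F(x)$ is nonpositive and finitely supported, so its supremum is $0$. The family is therefore infsup-convex, and (a1) in Theorem \ref{th:gordan} fails. A functional $L$ as in (a2), evaluated at indicator functions, is a finitely additive probability on all subsets of $\mathbb{N}$ that vanishes on singletons. If Zermelo--Fraenkel set theory is consistent, it does not prove that such a probability exists, even with the axiom of dependent choice added \cite{pin-sol}. So every proof of Theorem \ref{th:gordan} must appeal to some principle beyond those axioms.

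\end{document}
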